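\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\vol}{\operatorname{vol}}

\title{Model Chasing Can Be Exponentially Suboptimal:\\
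The Minimax Peak Exponent of Fully Actuated\\
Adaptive Control under Structured Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the fully actuated system $x_{t+1}=Ax_t+u_t+w_t$ in $\R^n$, started
at rest and driven by adversarial disturbances bounded by $1$. The constant
matrix $A$ is known only to lie in $\Delta\cP$, where $\cP$ is a compact convex
set with more than one point. For $n=1$, \citet{ho2026} showed that the least
peak $\gs(\Delta)$ a deterministic controller can guarantee is attained without
exploration, by deadbeat control of a model consistent with the data
(\emph{model chasing}). We determine the growth of $\gs$ in every dimension
whenever the span of $\cP-\cP$ contains no nonzero nilpotent matrix, and so in
particular whenever $\cP$ consists of symmetric matrices:
\[
\gs(\Delta)=\Theta(\Delta^{q}).
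\]
Here $q$ is the number of matrix--vector products needed to identify a member
of $\cP$, and the constants depend on $\cP$. For a graph Laplacian with unknown
weights, $q$ is the least dimension in which the graph is generically
stress-free: $1$ for trees and at most $3$ for planar graphs. Every chasing
controller, by contrast, pays at least $\Delta^k$ if the graph has a path of
length $k$. For a directed ring with $n\ge2$ gains in $[-\Delta,\Delta]$ and
$\Delta\ge2.15$ we find the value exactly. It is
$1+\frac12(3\Delta+\sqrt{9\Delta^2+4\Delta})$, every optimal controller probes
every node, and the best chasing controller pays $1+\Delta+\dots+\Delta^n$.
Without the nilpotency condition the exponent still exists and is rational, it
can be fractional, and explore-then-commit attains it.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive controller that starts from a poor model must accept a transient
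before it can regulate. Two basic questions are how large that transient has to
be, and whether the controller should deliberately excite the plant to reduce
it. We study both for the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+u_t+w_t,\qquad x_0=0,\qquad x_t\in\R^n,
\end{equation}
where $\norm{w_t}\le1$ in the maximum norm and $A\in\Delta\cP$ is constant and
unknown. The compact convex set $\cP$ records the structure of the uncertainty,
for instance which nodes of a network interact, and $\Delta$ records its size.
The quantity of interest is the minimax peak over causal controllers $K$,
\begin{equation}\label{eq:value}
\gs(\Delta)=\inf_K\ \sup_{A\in\Delta\cP}\ \sup_{w}\ \sup_t\ \norm{x_t}.
\end{equation}

\citet{ho2026} solved the case $n=1$, $\cP=[-1,1]$. The value is $1+\Delta$,
and it is attained by deadbeat control at the midpoint of the consistent
interval. Probing from rest is strictly worse, and for $\Delta\ge1$ so is
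committing to a fixed gain. Ho takes this as evidence that passive learning, in
the form of consistent model chasing, is the right principle for adversarial
adaptive control. He conjectures that the value grows like $\Delta^n$ when all
entries of $A$ are uncertain, and asks which consistent model should be
selected in higher dimensions. We find the growth rate for a large class of
structures. For many of them no choice of consistent model comes close to it.

\paragraph{Main result.} Let $\cS$ be the linear span of $\cP-\cP$. Its
\emph{query number} $q$ is the least number of vectors $v_1,\dots,v_q$ such
that the products $Ev_1,\dots,Ev_q$ determine every $E\in\cS$.
Theorem~\ref{thm:main} states that
\[
\boxed{\;\gs(\Delta)=\Theta(\Delta^{q})\quad
\text{if $\cS\ne\{0\}$ contains no nonzero nilpotent matrix.}\;}
\]
The hypothesis holds for every family of symmetric matrices, so it covers
reciprocal interactions such as springs, conductances and consensus weights.
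For a network with unknown Laplacian weights, the exponent is a classical
invariant of rigidity theory (Corollary~\ref{cor:laplacian}). The same method
gives the exponent $d$ for every $d$-regular directed network, with constants
independent of the number of nodes (Theorem~\ref{thm:regular}). The case $d=n$
is Ho's conjecture.

\paragraph{Explore-then-commit is always order-optimal.} The rate $\Delta^q$ is
attained by applying $q$ open-loop probes and then freezing a linear gain. For
an arbitrary compact convex $\cP$ with more than one point, the value has a
rational growth exponent. That exponent is attained by a controller that
commits after a number of steps independent of $\Delta$. If the commitment time
may depend on the uncertainty set, commitment costs at most a factor $5$, for
every bounded set of matrices (Proposition~\ref{prop:five}).

\paragraph{Why model chasing fails.} A passive controller learns a link only
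when a disturbance crosses it. The adversary can therefore send a single
disturbance along a path of links that have never been used, gaining a factor
$\Delta$ at each (Theorem~\ref{thm:cascade}). A probe tests all links at once.
Table~\ref{tab:main} shows the resulting gaps. On the directed ring, whose
one-node case is Ho's problem, both sides can be computed exactly. For $n\ge2$
and $\Delta\ge2.15$ the scalar conclusions are reversed: probing is necessary
and explore-then-commit is exactly optimal (Theorem~\ref{thm:ring}).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
structure on $n\ge2$ nodes & minimax peak & best chasing controller\\
\midrule
Laplacian of a path & $\Theta(\Delta)$ & at least $\Delta^{n-1}$\\
Laplacian of a square grid & $\Theta(\Delta^2)$ & at least $\Delta^{n-1}$\\
$d$-regular, with a Hamiltonian cycle & $\Theta(\Delta^d)$ & $\Theta(\Delta^n)$\\
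directed ring, $\Delta\ge2.15$ &
 $1+\frac12\big(3\Delta+\sqrt{9\Delta^2+4\Delta}\big)$ & $1+\Delta+\dots+\Delta^n$\\
all entries uncertain & $\Theta(\Delta^n)$ & $\Theta(\Delta^n)$\\
\bottomrule
\end{tabular}
\caption{The minimax peak and the peak of passive learning.}\label{tab:main}
\end{table}

As in \citet{ho2026}, we assume full actuation with a known input matrix, exact
state measurements, a known disturbance bound and deterministic controllers.
Our lower bounds on model chasing concern its combination with the deadbeat
law, which is the architecture studied there. The constants in
Theorem~\ref{thm:main} depend on $\cP$, and hence on $n$. We do not give a
formula for the exponent of a general structure with nilpotent directions.

\subsection{Related work}

\paragraph{Minimax and dual adaptive control.} That inputs may be spent on
information is the premise of dual control \citep{feldbaum1960}.
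\citet{rantzer2025,rantzer2026} solves minimax problems with accumulated
quadratic cost in which the optimal policy explores. \citet{ho2026} shows that
exploration does not help the peak of a scalar plant. Here it helps the peak by
a factor that can be exponential in the dimension. Consistent model chasing was
introduced by \citet{ho2021}. \citet{yu2023} combined it with system level
synthesis to stabilize unknown networks; they prove stability and do not
determine a minimax value.

\paragraph{The start-up cost of learning.} \citet{chen2021} proved that
controlling an unknown dense system costs an amount exponential in $n$. Their
argument rests on the idea that a dense matrix takes order $n$ matrix--vector
products to learn. They and \citet{cghm2021} obtain upper bounds from
geometrically growing probes, the latter with an $\ell_2$-gain of order
$(n\Delta)^{O(n)}$ under full actuation. We borrow the growing probes. These
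results depend on the ambient dimension and do not fix the exponent. Our main
new tool is a lower bound that matches the probing upper bound structure by
structure.

\paragraph{Matrix recovery and rigidity.} Query numbers of matrix families are
studied by \citet{halikias2024}. For sparsity patterns they go back to the
estimation of Jacobians \citep{curtis1974,newsam1983}, from which we take the
probes used in Theorem~\ref{thm:regular}. It is classical that the Laplacians
annihilating a point configuration are its equilibrium stresses.
\citet{gross2018} relate the resulting graph invariant to sample sizes in
Gaussian graphical models. Lemma~\ref{lem:maxvol} is a quantitative, affine
form of an observation of \citet{flanders1962}: in a space of real matrices,
every member maps the kernel of a member of maximal rank into its image. We
make it quantitative with the maximal-volume principle \citep{goreinov2001}.

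\subsection{Notation}
We write $\norm{\cdot}$ for the maximum norm and for the matrix norm it
induces, $x(i)$ for the $i$th coordinate of $x$, and $\e_i$ for the $i$th unit
vector. For a set $\cB$ of matrices, $\cB x=\{Ex:E\in\cB\}$. The symbols $O$
and $\Theta$ refer to the range $\Delta\ge1$, with constants that may depend on
the structure.

\section{Problem formulation}\label{sec:problem}

A controller is a sequence of maps $u_t=K_t(x_t,\dots,x_0)$. For a nonempty
bounded set $\cA$ of real $n\times n$ matrices, $\gamma(K)$ is the supremum of
$\norm{x_t}$ over all $t$, all $A\in\cA$ and all admissible disturbances.
Always $\gamma(K)\ge1$. The \emph{consistent set} at time $t$ is
\[
\cA_t=\{A'\in\cA:\ \norm{x_{s+1}-A'x_s-u_s}\le1\text{ for all }s<t\}.
\]

\begin{definition}[Chasing and commitment]
A \emph{chasing controller} plays $u_t=-\hat A_tx_t$, where $\hat A_t\in\cA_t$
is any function of $x_0,\dots,x_t$. A controller \emph{commits by time $T$} if
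$u_t=-\hat Ax_t$ for all $t\ge T$, where $\hat A$ is a function of
$x_0,\dots,x_T$.
\end{definition}

\begin{remark}[Normalizations]\label{rem:normal}
Rescaling a controller turns a peak $\gamma$ for disturbance bound $1$ into a
peak $W\gamma$ for disturbance bound $W$. Translating $\cA$ by a known matrix
changes nothing, because feedback cancels that matrix. Now fix a basis
$B_1,\dots,B_m$ of $\cS$ and put
\[
A(\theta)=\textstyle\sum_l\theta_lB_l,\qquad
\cB=\{A(\theta):\theta\in[-1,1]^m\}.
\]
If $A_0$ is a relative interior point of $\cP$, then
$A_0+c\cB\subseteq\cP\subseteq A_0+C\cB$ for some $c,C>0$. The value is
monotone in the uncertainty set. In proving growth rates we therefore take
$\cP=\cB$.
\end{remark}

\begin{remark}[The adversary may decide late]\label{rem:defer}
Suppose a history follows the controller's inputs and has $\cA_t\ne\emptyset$.
Then any $A\in\cA_t$, with the disturbances $w_s=x_{s+1}-Ax_s-u_s$, produces
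that history. As in \citet{ho2026}, we may thus build an attack step by step
and fix $A$ at the end.
\end{remark}

We use two network models, each with $\cP=\cB$. A \emph{Laplacian network} is a
simple graph with at least one edge, with one basis matrix
$(\e_i-\e_j)(\e_i-\e_j)^\top$ for each edge $ij$. By translation, the weights
may equally be taken in $[0,2\Delta]$. A \emph{directed network} has one basis
matrix $\e_i\e_j^\top$ for each link $j\to i$, with loops allowed. It is
\emph{$d$-regular} if every node has $d$ incoming and $d$ outgoing links.

\section{Main result: the exponent and the controller that attains it}
\label{sec:main}

\begin{theorem}[Minimax exponent]\label{thm:main}
Let $\cP$ be a compact convex set of real $n\times n$ matrices with more than
one point. Let $\cS$ be the span of $\cP-\cP$ and $q$ its query number.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\cS$ contains no nonzero nilpotent matrix, then
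$\gs(\Delta)=\Theta(\Delta^q)$. This order is attained by a controller that
commits by time $q+1$.
\item In every case there is a rational $\alpha\in[1,q]$ with
$\gs(\Delta)=\Theta(\Delta^\alpha)$. This order is attained by a controller
that commits by a time independent of $\Delta$.
\end{enumerate}
\end{theorem}

Part (i) applies to every space of normal matrices. It also applies to every
space of matrices $M^{-1}E$ with $E$ symmetric and $M$ a fixed positive
definite matrix. We prove it in Sections~\ref{sec:lb} and~\ref{sec:ub}. Part
(ii) is proved in Appendix~\ref{app:rational}, where we also give a four-node
network with $q=2$ and $\alpha=3/2$. So the hypothesis in (i) cannot simply be
dropped.

\subsection{The probing controller}

By the definition of $q$ and the equivalence of norms on $\cS$, there are
vectors $v_1,\dots,v_q$ of norm at most $1$ and a constant $\kappa\ge1$ with
\begin{equation}\label{eq:kappa}
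\norm{E}\le\kappa\max_j\norm{Ev_j}\qquad\text{for all }E\in\cS.
\end{equation}

\begin{definition}[Probing controller]\label{def:probe}
Suppose $A\in\cS$ and $\norm A\le a$ for a known $a\ge1$. Put
$s_j=8\kappa(4\kappa a)^{j-1}$. Play $u_{j-1}=s_jv_j$ for $j=1,\dots,q$, and
then $u_q=0$. At time $q+1$ choose any $\hat A\in\cS$ with
$\norm{x_{j+1}-\hat Ax_j-u_j}\le1$ for $j=1,\dots,q$. From then on play
$u_t=-\hat Ax_t$.
\end{definition}

The only estimation step is one linear feasibility problem. It is feasible
because $A$ solves it.

\subsection{Consequences for networks}

Place the vertices of a graph at points $p_i\in\R^k$. An \emph{equilibrium
stress} is a weighting $\theta$ of the edges with
$\sum_j\theta_{ij}(p_i-p_j)=0$ at every vertex $i$. The graph is
\emph{generically stress-free in $\R^k$} if some placement, equivalently almost
every placement, has no nonzero equilibrium stress.

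\begin{corollary}[Laplacian networks]\label{cor:laplacian}
For every Laplacian network, $\gs(\Delta)=\Theta(\Delta^q)$, where $q$ is the
least dimension in which the graph is generically stress-free. In particular:
\begin{enumerate}[label=(\roman*),nosep]
\item $q=1$ if and only if the graph is a forest;
\item $q\le2$ if and only if every subgraph on $k\ge2$ vertices has at most
$2k-3$ edges;
\item $q\le3$ for every planar graph.
\end{enumerate}
\end{corollary}

\begin{proof}
A symmetric nilpotent matrix is zero, so Theorem~\ref{thm:main}(i) applies.
With $p_i=(v_1(i),\dots,v_k(i))$, the equations
$A(\theta)v_1=\dots=A(\theta)v_k=0$ say that $\theta$ is an equilibrium stress.
On the line, with distinct points, stresses correspond to circulations, which
gives (i). Statement (ii) is the theorem of Pollaczek-Geiringer and
\citet{laman1970}, and (iii) is the theorem of \citet{gluck1975}; see
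\citet[Section~3]{gross2018}.
\end{proof}

Directed networks usually have nilpotent directions. Our bounds still match on
the regular ones, and there they are uniform in the size of the network.

\begin{theorem}[Regular directed networks]\label{thm:regular}
For each $d\ge1$ there are $c_d,C_d>0$ such that every $d$-regular directed
network, with any number of nodes, satisfies
\[
c_d\Delta^d\le\gs(\Delta)\le C_d\Delta^d\qquad\text{for all }\Delta\ge1.
\]
The upper bound is attained by a controller in which each node measures only
its own state and the states of its in-neighbors.
\end{theorem}

The proof is in Appendix~\ref{app:regular}.

\section{Lower bound: the adversary can iterate a hidden matrix}\label{sec:lb}

Any $q-1$ states are annihilated by some nonzero $E\in\cS$, so $q-1$
transitions cannot identify $A$. This alone does not force a large peak. The
hidden matrix $E$ depends on the whole trajectory, which the controller helps
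to choose, and $E$ might act only on directions in which the state is small. We
show that the adversary can keep the state large in the directions that matter,
for all candidates $E$ at once.

For a finite set $X\subset\R^n$ let
$\cB[X]=\{E\in\cB:Ex=0\text{ for all }x\in X\}$. Put
\[
\omega_k=\inf_{\abs X\le k-1}\ \max_{E\in\cB[X]}\norm{E^k},\qquad L=2m^3 .
\]

\begin{proposition}[Lower bound]\label{prop:lb}
Let $k\ge1$ and $\Delta>0$. For every controller there are $A\in\Delta\cB$ and
an admissible disturbance, vanishing after time $0$, such that
\[
\norm{x_{k+1}}\ge\omega_k\Big(\frac{\Delta}{kL}\Big)^k .
\]
\end{proposition}

At each step the adversary can put the state anywhere in a set $p+Z$, whose
center $p$ is chosen by the controller. The next lemma selects the point. Its
constant does not depend on $p$, on $Z$ or on the past, so no probe can defeat
it, however large.

\begin{lemma}[Maximal-volume step]\label{lem:maxvol}
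Let $X\subset\R^n$ be finite, let $p\in\R^n$, and let $Z=-Z$ be a nonempty
compact convex subset of $\R^n$. There is $x\in p+Z$ such that
\[
EZ\subseteq L\,\cB[X]\,x\qquad\text{for every }E\in\cB[X\cup\{x\}].
\]
\end{lemma}

\begin{proof}
For $y\in\R^n$ let $M(y)$ be the matrix of the linear map
\[
\theta\longmapsto\big((A(\theta)x')_{x'\in X},\ A(\theta)y\big).
\]
It has $m$ columns and is affine in $y$. Let $r$ be its largest rank on $p+Z$.
If $r=0$, then $Ez=E(p+z)-Ep=0$ for all $E\in\cB$ and $z\in Z$, and any $x$
will do. Otherwise choose $x\in p+Z$, a set $I$ of $r$ rows and a set $J$ of
$r$ columns that together maximize $\abs{\det M_{IJ}(x)}$. Call the maximum
$\mu$; it is positive.

\emph{Step 1 (a polynomial basis of the kernel).} Fix a column $l\notin J$.
Border $M_{IJ}(y)$ by column $l$ and by one more row of $M(y)$. Let
$c_l(y)\in\R^m$ be the vector of cofactors of that last row, extended by zero
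outside $J\cup\{l\}$. It does not depend on which row was added. Its entries on
$J\cup\{l\}$ are signed $r\times r$ minors of $M(y)$, and its $l$th entry is
$\det M_{IJ}(y)$. Each entry of $M(y)c_l(y)$ is an $(r+1)\times(r+1)$
determinant formed from rows of $M(y)$, so
\begin{equation}\label{eq:cramer}
M(y)c_l(y)=0\qquad\text{for all }y\in p+Z.
\end{equation}
Every $\theta\in\ker M(x)$ satisfies
\begin{equation}\label{eq:expand}
\theta=\frac1{\det M_{IJ}(x)}\sum_{l\notin J}\theta_l\,c_l(x).
\end{equation}
Indeed, the difference of the two sides lies in the kernel and is supported on
the linearly independent columns $J$.

\emph{Step 2 (the basis varies slowly).} Markov's inequality says that a
polynomial of degree at most $m$, bounded in modulus by $\mu$ on $[0,1]$, has
derivative bounded by $2m^2\mu$ there \citep{borwein1995}. Every $r\times r$
minor of $M$ has degree at most $m$ and is bounded by $\mu$ on $p+Z$. For
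$z\in Z$, the segments from $x$ to $p+z$ and to $p-z$ lie in $p+Z$, and
\[
z=\tfrac12\big((p+z-x)-(p-z-x)\big).
\]
Write $\partial_z$ for the derivative in direction $z$. Applying Markov's
inequality and differentiating \eqref{eq:cramer} along both segments gives
\begin{equation}\label{eq:deriv}
\norm{\partial_zc_l(x)}\le2m^2\mu,\qquad
(\partial_zM)\,c_l(x)=-M(x)\,\partial_zc_l(x).
\end{equation}

\emph{Step 3 (conclusion).} Let $E=A(\theta)\in\cB[X\cup\{x\}]$, so that
$\norm\theta\le1$ and $\theta\in\ker M(x)$. For $z\in Z$ put
\[
\theta'=-\frac1{\det M_{IJ}(x)}\sum_{l\notin J}\theta_l\,\partial_zc_l(x).
\]
By \eqref{eq:expand} and \eqref{eq:deriv}, $\norm{\theta'}\le2m^3=L$ and
$M(x)\theta'=(\partial_zM)\theta=(0,\dots,0,Ez)$. Hence
$A(\theta')\in L\cB[X]$ and $A(\theta')x=Ez$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $\delta=\Delta/k$ and $\cB_t=\cB[\{x_1,\dots,x_{t-1}\}]$. We construct
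$A=D_1+\dots+D_k$ with $D_t\in\delta\cB_t$, so that $A\in\Delta\cB$. Take
$w_t=0$ for $t\ge1$. Since $D_sx_t=0$ for $s>t$, the dynamics are
\[
x_1=p_1+w_0,\qquad x_{t+1}=p_{t+1}+D_tx_t\quad(1\le t\le k),
\]
where $p_1=u_0$ and $p_{t+1}=u_t+(D_1+\dots+D_{t-1})x_t$. The point $p_{t+1}$
is determined before $D_t$ is chosen. The adversary can therefore place each
$x_t$, in turn, anywhere in $p_t+Z_t$, where
\[
Z_1=[-1,1]^n,\qquad Z_{t+1}=\delta\cB_tx_t .
\]
These sets are compact, convex and symmetric about the origin.

For $t=1,\dots,k-1$ choose $x_t$ by Lemma~\ref{lem:maxvol}, with
$X=\{x_1,\dots,x_{t-1}\}$. Then
\begin{equation}\label{eq:prop}
(\delta/L)\,EZ_t\subseteq Z_{t+1}\qquad\text{for every }E\in\cB_{t+1}.
\end{equation}
Now pick $E\in\cB_k$ with $\norm{E^k}\ge\omega_k$. The sets $\cB_t$ decrease,
so \eqref{eq:prop} holds for this one matrix at every earlier step. Thus
$(\delta/L)^{k-1}E^{k-1}Z_1\subseteq Z_k$, and some $z\in Z_k$ has
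$\norm{Ez}\ge(\delta/L)^{k-1}\omega_k$. Choose the sign in $x_k=p_k\pm z$ so
that $\norm{Ex_k}\ge\norm{Ez}$. Then choose the sign in $D_k=\pm\delta E$ so
that $\norm{x_{k+1}}\ge\delta\norm{Ex_k}$. This is at least
$(\delta/L)^k\omega_k$.
\end{proof}

\section{Upper bound: \texorpdfstring{$q$}{q} probes are enough}\label{sec:ub}

\begin{proposition}[Upper bound]\label{prop:ub}
If $A\in\cS$ and $\norm A\le a$ with $a\ge1$, the probing controller keeps
$\norm{x_t}\le4(4\kappa a)^q$ for all $t$ and all admissible disturbances.
\end{proposition}

\begin{proof}
We first show by induction that each probe dominates the state:
\begin{equation}\label{eq:dominate}
\norm{x_j-s_jv_j}\le\frac{s_j}{2\kappa}\qquad(1\le j\le q).
\end{equation}
For $j=1$ the left side is $\norm{w_0}\le1$ and the right side is $4$. If
\eqref{eq:dominate} holds for $j$, then $\norm{x_j}\le\frac32s_j$, and so
$\norm{Ax_j+w_j}\le2as_j=s_{j+1}/(2\kappa)$. This completes the induction. It
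also bounds all of $x_1,\dots,x_{q+1}$ by $2as_q=4(4\kappa a)^q$.

The error $E=A-\hat A$ lies in $\cS$ and satisfies $\norm{Ex_j}\le2$ for
$j\le q$. By \eqref{eq:dominate}, $\norm{Ev_j}\le2/s_j+\norm E/(2\kappa)$. Then
\eqref{eq:kappa} gives $\norm E\le\frac14+\frac12\norm E$, that is,
$\norm E\le\frac12$. For $t\ge q+1$ we obtain
$\norm{x_{t+1}}\le\frac12\norm{x_t}+1$, which preserves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Proposition~\ref{prop:ub} with $a=O(\Delta)$ gives $\gs(\Delta)=O(\Delta^q)$.
Any set of at most $q-1$ vectors is annihilated by a nonzero $E\in\cS$, which
we may scale to lie on the relative boundary of $\cB$. On that compact set
$\norm{E^q}$ is continuous, and it is positive by hypothesis. Hence
$\omega_q>0$, and Proposition~\ref{prop:lb} with $k=q$ gives the matching
bound.
\end{proof}

\section{Why model chasing is suboptimal}\label{sec:chasing}

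\subsection{Chasing pays for the longest path}

A \emph{route} of length $k$ is a sequence of nodes $i_0,\dots,i_k$ with an
edge or link from $i_{j-1}$ to $i_j$ for each $j$. The nodes must be distinct,
except that in a directed network $i_k$ may repeat an earlier node.

\begin{theorem}[Cascade]\label{thm:cascade}
Let $\Delta>0$, and let a Laplacian or directed network have a route of length
$k$. Then $\gamma(K)\ge1+\Delta+\dots+\Delta^k$ in each of these cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $K$ is a chasing controller;
\item the route is a shortest path from $i_0$ to $i_k$, and $K$ plays
$u_t=-\hat A_tx_t$ with arbitrary $\hat A_t\in\cS$, consistent or not.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the basis so that $B_j$ belongs to the $j$th link of the route, and let
$\sigma_j=1+\Delta+\dots+\Delta^{j-1}$. In both cases $u_0=0$.

(i) Put $z_1=\e_{i_0}$. For $j\ge1$ put $z_{j+1}=\e_{i_j}$ in the directed
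model and $z_{j+1}=\e_{i_j}-\e_{i_{j-1}}$ in the Laplacian model. In both,
\[
\norm{z_j}=1,\qquad B_jz_j=\pm z_{j+1},\qquad B_jz_s=0\quad(s<j).
\]
We produce $x_j=\pm\sigma_jz_j$ for $j\le k+1$, starting with $w_0=z_1$.
Suppose this is done up to time $j\le k$, and the controller selects
$\hat A_j\in\cA_j$. For one choice of sign, $A=\hat A_j\pm\Delta B_j$ lies in
$\Delta\cB$. This matrix is consistent, because $B_j$ annihilates
$x_0,\dots,x_{j-1}$. Under $A$ the next state is
$\pm\Delta\sigma_jz_{j+1}+w_j$. The aligned disturbance $w_j=\pm z_{j+1}$ makes
it $\pm\sigma_{j+1}z_{j+1}$. By Remark~\ref{rem:defer}, a single matrix
realizes the whole history.

(ii) Take $A=\sum_{j\le k}\theta_jB_j$ with $\theta_j=\pm\Delta$, and
$w_t=\pm\e_{i_t}$ for $t\le k$. Since $x_{s+1}-w_s\in\cS x_s$, the state $x_s$
is supported within distance $s-1$ of $i_0$, whatever the signs. Hence
$B_jx_s=0$ for $s<j$, and $x_j(i_j)=0$. So $x_j$ and $u_j$ do not depend on
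$\theta_j,\dots,\theta_k$, and
\[
x_{j+1}(i_j)=b\pm\theta_j\,x_j(i_{j-1})+w_j(i_j),
\]
where $b$ is fixed by the earlier choices. Choosing the signs of $\theta_j$ and
$w_j$ in turn gives $\abs{x_{j+1}(i_j)}\ge\Delta\abs{x_j(i_{j-1})}+1$.
\end{proof}

Part (ii) covers deadbeat control with any estimator that respects the
structure. In dimension one, every input at a nonzero state is a deadbeat input
for some model. In a network, $\cS x_t$ reaches only the neighbors of the
disturbed nodes, so no selector can test the links that lie further ahead.

There is also a limit to how badly chasing can do.

\begin{proposition}[Ceiling for chasing]\label{prop:ceiling}
If $\cA$ has diameter at most $2a$ with $a\ge1$, then every chasing controller
satisfies $\gamma(K)\le n^{n/2}(2n+1)^{n+1}a^n$.
\end{proposition}

\begin{proof}
Let $V_t$ be the largest absolute determinant of $n$ vectors taken from
$\{\e_1/a,\dots,\e_n/a\}\cup\{x_s:s<t\}$. It is nondecreasing in $t$, and
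$V_0=a^{-n}$. Each of these vectors $b$ satisfies $\norm{(A-\hat A_t)b}\le2$.
By Cramer's rule, the coordinates of $x_t$ in a maximizing basis are at most
$V_{t+1}/V_t$ in modulus. Hence
\[
\norm{x_{t+1}}\le(2n+1)\,V_{t+1}/V_t .
\]
A maximizing basis for $V_{t+1}$ consists of vectors $\e_j/a$ and of states
$x_s$ with $s$ in some $H\subseteq\{1,\dots,t\}$, where $\abs H\le n$. By
Hadamard's inequality,
\[
V_{t+1}\le n^{n/2}\prod_{s\in H}\norm{x_s}
\le n^{n/2}(2n+1)^n\prod_{s\in H}\frac{V_s}{V_{s-1}}
\le n^{n/2}(2n+1)^n\,\frac{V_t}{V_0}.
\]
Combining the two displays proves the claim.
\end{proof}

Together with Theorem~\ref{thm:regular} for $d=n$, this proves both parts of
the conjecture in \citet[Section~9]{ho2026}. When all entries are uncertain the
value is $\Theta(\Delta^n)$, and centering attains that order, as does every
other consistent selection. On a $d$-regular network with a Hamiltonian cycle,
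chasing still pays $\Theta(\Delta^n)$ although the value is $\Theta(\Delta^d)$.
Knowing the sparsity pattern does not improve its exponent at all.

\subsection{The exact value of the ring}

The directed ring has nodes $i\in\mathbb Z/n\mathbb Z$ and dynamics
\[
x_{t+1}(i+1)=a_i\,x_t(i)+u_t(i+1)+w_t(i+1),\qquad\abs{a_i}\le\Delta .
\]

\begin{theorem}[Exact value of the ring]\label{thm:ring}
Let $n\ge2$, $\Delta\ge2.15$ and
$p^\star=\frac12\big(1+\sqrt{9+4/\Delta}\big)$. Then
\[
\gs(\Delta)=1+\Delta(1+p^\star)=1+\frac{3\Delta+\sqrt{9\Delta^2+4\Delta}}2 .
\]
The value is attained by a controller that commits by time $2$, and every
optimal controller has $\abs{u_0(i)}=p^\star$ at every node. The least
worst-case peak of a chasing controller is exactly $1+\Delta+\dots+\Delta^n$.
\end{theorem}

\begin{proof}
Put $g=1+\Delta(1+p^\star)$. We have $2<p^\star<2.15\le\Delta$ and
$\Delta(p^\star+1)(p^\star-2)=1$. The last identity is equivalent to
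\begin{equation}\label{eq:fixed}
1+\frac{g}{p^\star-1}=g .
\end{equation}

\emph{Upper bound.} Play $u_0(i)=p^\star$ for all $i$, and $u_1=0$. Then
$p^\star-1\le x_1(i)\le p^\star+1\le g$ and $\norm{x_2}\le g$. The estimates
$\hat a_i=x_2(i+1)/x_1(i)$ have error at most $1/(p^\star-1)$. For $t\ge2$ play
$u_t(i+1)=-\hat a_ix_t(i)$. By \eqref{eq:fixed}, the bound $g$ is preserved.

\emph{Lower bound and necessity of the probe.} Fix a controller and put
$p_i=\abs{u_0(i)}$. For any $i$, the adversary can choose $w_0(i)$ so that
$\abs{x_1(i)}=p_i+1$. It can then choose $a_i=\pm\Delta$ and $w_1(i+1)=\pm1$ so
that
\begin{equation}\label{eq:first}
\abs{x_2(i+1)}\ge1+\Delta(p_i+1).
\end{equation}
So the peak is at least $g$ if some $p_i\ge p^\star$, and exceeds $g$ if some
$p_i>p^\star$.

It remains to show that the peak exceeds $g$ if $p:=\min_jp_j<p^\star$. Let the
minimum be attained at node $i+1$, and run the same attack on link $i$. In
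addition, use $w_0(i+1)$ to make $\abs{x_1(i+1)}=\max(p-1,0)$. Put
$\rho=\Delta$ if $p\le1+1/\Delta$, and $\rho=1/(p-1)$ otherwise. Take
$a_{i+1}=\pm\rho$ and $w_1(i+2)=-a_{i+1}x_1(i+1)$, which is admissible. These
choices do not conflict, because $n\ge2$. The state $x_2$ does not depend on
the sign of $a_{i+1}$, so that sign and $w_2(i+2)$ can be aligned with
$u_2(i+2)$. By \eqref{eq:first},
\[
\abs{x_3(i+2)}\ge1+\rho\big(1+\Delta(p+1)\big).
\]
In the first case this is at least $1+\Delta+\Delta^2>g$. In the second it
equals $1+\Delta+(1+2\Delta)/(p-1)$. This is strictly decreasing in $p$, and by
\eqref{eq:fixed} it equals $g$ at $p=p^\star$. So it also exceeds $g$.

\emph{Chasing.} The ring is a route of length $n$, so
Theorem~\ref{thm:cascade} gives the lower bound. For the upper bound, select
the midpoint of the consistent interval for each $a_i$, and let
$h_t(i)\le\Delta$ be the half-length of that interval. Then
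\[
\abs{x_{t+1}(i+1)}\le h_t(i)\abs{x_t(i)}+1,\qquad
h_{t+1}(i)\,\abs{x_{t+1}(i+1)}\le h_t(i).
\]
The second inequality is immediate if $x_t(i)=0$. Otherwise it is the window
lemma of \citet[Lemma~1(ii)]{ho2026}: if $[-r,r]\cap[y-1,y+1]$ is nonempty and
has length $\ell$, then $\ell\abs y\le2r$. Here $r=h_t(i)\abs{x_t(i)}$,
$y=x_{t+1}(i+1)$ and $\ell=2h_{t+1}(i)\abs{x_t(i)}$.

Fix $i$ and follow a signal around the ring by setting $y_t=\abs{x_t(i+t)}$ and
$\eta_t=h_t(i+t)$. Then $y_0=0$ and
$y_{t+1}\le\eta_ty_t+1\le\Delta y_t+1$, which gives the bound for $t\le n$.
After $n$ steps the signal meets the same link again, so
$\eta_{t+n}y_{t+1}\le h_{t+1}(i+t)\,y_{t+1}\le\Delta$. For all $t\ge0$,
therefore,
\[
y_{t+n+1}\le1+\eta_{t+n}\big(1+\dots+\Delta^{n-2}+\Delta^{n-1}y_{t+1}\big)
\le1+\Delta+\dots+\Delta^n.\qedhere
\]
\end{proof}

\subsection{Commitment costs at most a factor five}

For a scalar plant with $\Delta\ge1$, commitment raises the peak from
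$1+\Delta$ to at least $1+2\Delta$ \citep[Section~6.2]{ho2026}. Unlike the loss
from passivity, this loss stays bounded in every dimension, even without
convexity.

\begin{proposition}[Price of commitment]\label{prop:five}
Let $\cA$ be any nonempty bounded set of matrices and $K$ any controller with
$\gamma(K)<\infty$. There is a controller that commits by a fixed finite time
and has worst-case peak at most $\Gamma:=5\gamma(K)$.
\end{proposition}

\begin{proof}
While $\cA_t$ has diameter greater than $\frac45$, pick $A',A''\in\cA_t$ whose
difference $F$ has $\norm F>\frac45$. Pick $z$ with $\norm z=1$ and
$\norm{Fz}=\norm F$. Play the input of $K$, rescaled for disturbance bound $5$,
plus $\pm4z$. Choose the sign so that $\norm{F(A'x_t+u_t)}\ge4\norm F$. The
added term can be counted as disturbance, so the state stays within $\Gamma$.
Once the diameter is at most $\frac45$, commit to any consistent matrix. Then
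$\norm{x_{t+1}}\le\frac45\norm{x_t}+1$, which preserves the bound $\Gamma\ge5$.

It remains to bound the length of the first phase. Consider a step $t$ in it.
Either the residual $x_{t+1}-A'x_t-u_t$ has norm greater than $\frac98$, or
$\norm{Fx_{t+1}}\ge(4-\frac98)\frac45>\frac94$. In the latter case one of
$A',A''$ has a residual of norm greater than $\frac98$ on the next transition.
Either way, some member of $\cA_t$ is at distance at least $1/(8\Gamma)$ from
all of $\cA_{t+2}$. These members, for $t=0,2,4,\dots$, form a
$1/(8\Gamma)$-separated subset of the bounded set $\cA$. Their number is
bounded independently of the trajectory.
\end{proof}

\section{Discussion and outlook}

\paragraph{What the exponent counts.} In the absence of nilpotent directions,
each matrix--vector product needed for identification costs one factor of
$\Delta$. Probing lets the controller choose those products, while passivity
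leaves the choice to the adversary. For a scalar plant, or an unstructured
matrix, any $n$ independent vectors identify the system and no smaller number
does. This suggests why passivity has the right exponent in those two cases
and can fail so badly on networks.

\paragraph{Nonzero initial conditions.} The separation does not depend on
starting exactly at rest. If $\norm{x_0}\le1$, the term $Ax_0$ can be counted
as a disturbance of size $O(\Delta)$. By Remark~\ref{rem:normal}, the probing
controller then achieves $O(\Delta^{q+1})$.

\paragraph{Open problems.} Theorem~\ref{thm:main}(ii) assigns a rational number
to every directed network with at least one link, and we have no combinatorial
formula for it in the irregular case. For Laplacian networks, it remains to
determine how the constant in front of $\Delta^q$ grows with the graph. We also
do not know what replaces the query number when only some nodes are actuated.

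\appendix

\section{Regular networks: proof of Theorem~\ref{thm:regular}}
\label{app:regular}

Let $N(i)$ be the set of $d$ columns in which row $i$ is uncertain. Fewer than
$d$ products cannot determine such a row, so $q\ge d$.

\paragraph{Upper bound.} Each column shares a set $N(i)$ with at most $d(d-1)$
others. We can therefore assign colors $c(j)\in\{1,\dots,d^2\}$ greedily so
that the colors within each $N(i)$ are distinct. Put
$v_l(j)=(c(j)/d^2)^{l-1}$ for $l=1,\dots,d$. Restricted to any $N(i)$, these
vectors form an invertible Vandermonde matrix. For a given $d$, only finitely
many such matrices occur. Hence $q=d$, and \eqref{eq:kappa} holds with a
constant $\kappa_d$ that depends only on $d$. Proposition~\ref{prop:ub} with
$a=d\Delta$ gives the peak $4(4d\kappa_d\Delta)^d$. The feasibility problem in
Definition~\ref{def:probe} splits by rows. Row $i$ involves only the input and
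state of node $i$ and the states of the nodes in $N(i)$.

\paragraph{Lower bound.} Fix a node $i_0$. Let $U$ be the set of nodes reached
from $i_0$ in at most $d-1$ steps, each from a node $i$ to a member of $N(i)$.
Then $\abs U\le d^d$. Restrict the adversary to matrices whose rows outside $U$
vanish, so that $m\le d^{d+1}$. By Proposition~\ref{prop:lb}, it suffices to
bound $\omega_d$ from below for this smaller structure, in terms of $d$ alone.

Let $\abs X\le d-1$. For each $i\in U$ choose a row supported on $N(i)$,
orthogonal to $X$, with largest absolute entry $1$. Let $F$ be the matrix with
these rows and zero rows elsewhere. For $J\subseteq U$, let $F_J$ keep only the
rows in $J$. Every $F_J$ belongs to $\cB[X]$. We claim that $F_J^d\ne0$ for
some $J$. Draw an arrow from $i$ to $j$ when $F_{ij}\ne0$.

If the arrows contain a cycle, let $J$ be the vertex set of a shortest one.
This cycle has no chords, so the $J\times J$ block of $F_J$ is a cyclic
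permutation matrix with nonzero weights. Its $d$th power is nonzero, and it is
the $J\times J$ block of $F_J^d$.

If there is no cycle, follow arrows from $i_0$ to obtain a path
$i_0,\dots,i_d$. This is possible because every node of $U$ has an outgoing
arrow. Take $J=\{i_0,\dots,i_{d-1}\}$. Arrows within $J$ can only increase the
index. So this path is the only walk that contributes to the $(i_0,i_d)$ entry
of $F_J^d$, and that entry is nonzero. The claim follows.

Thus $\max_J\norm{F_J^d}$ is positive on the compact set of all matrices $F$
with the stated supports and row normalization. It is continuous, so it has a
positive minimum, which does not depend on $X$. Up to relabeling, only finitely
many patterns $(N(i))_{i\in U}$ occur for a given $d$. Hence $\omega_d$ is at
least a positive constant that depends only on $d$.\qed

\section{General convex sets: proof of Theorem~\ref{thm:main}(ii)}
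\label{app:rational}

We show that the game is decided, up to a constant factor, within
$T=m(q+1)^2$ steps.

\paragraph{The finite game has a rational exponent.} Let $\gamma_T(\Delta)$ be
the value when the peak is taken over $t\le T$ only. A controller can guarantee
the bound $g$ in this game exactly when
\[
\exists u_0\,\forall x_1\cdots\exists u_{T-1}\,\forall x_T:\qquad
\cA_T\ne\emptyset\ \Longrightarrow\ \max_{t\le T}\norm{x_t}\le g .
\]
This is a first-order formula over the reals in the variables $(\Delta,g)$. By
the Tarski--Seidenberg theorem, $\gamma_T$ is a semialgebraic function. A
finite positive semialgebraic function is asymptotic to $c\Delta^\alpha$ as
$\Delta\to\infty$, with $c>0$ and $\alpha$ rational
\citep[Appendix~A.2]{hormander1983}. Since $\gamma_T$ is nondecreasing and at
least $1$, we get $\gamma_T(\Delta)=\Theta(\Delta^\alpha)$.
Proposition~\ref{prop:lb} with $k=1$ and Proposition~\ref{prop:ub} give
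$1\le\alpha\le q$. As $\gs\ge\gamma_T$, it remains to construct a committing
controller with peak $O(\Delta^\alpha)$ for all time.

\paragraph{First phase: adding excitation.} Put $\Lambda=3T+1$. Let $K$ be a
controller for the set $\Lambda\Delta\cB$ and the disturbance bound $\Lambda$,
whose peak up to time $T$ is at most
$\Gamma:=2\Lambda\gamma_T(\Lambda\Delta)=O(\Delta^\alpha)$. Define
\begin{gather*}
\cE_t=\{E\in\Delta\cB:\norm{Ex_s}\le1\text{ for }s<t\},\\
\rho_t=\max_{E\in\cE_t}\norm{Ex_t},\qquad Y_t=\cE_tx_t+[-1,1]^n .
\end{gather*}
The sets $\cE_t$ and $Y_t$ are convex and symmetric about the origin. For any
$\hat A_t\in\cA_t$,
\begin{equation}\label{eq:err}
A-\hat A_t\in2\cE_t,\qquad x_{t+1}-\hat A_tx_t-u_t\in2Y_t .
\end{equation}
At time $t$ the controller already knows $\cE_{t+1}$. It picks
$\hat A_t\in\cA_t$, a matrix $F_t\in\cE_{t+1}$ of largest norm, and a point
$z_t\in Y_t$ that maximizes $\norm{F_tz}$ over $z\in Y_t$. Write
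$z_t=E_tx_t+b_t$ with $E_t\in\cE_t$ and $\norm{b_t}\le1$. The input is
\[
u_t=K_t(x_t,\dots,x_0)+3\sum_{s<t}E_sx_t+3z_t .
\]
The common sign of $z_t,E_t,b_t$ is chosen so that
$\norm{F_t(\hat A_tx_t+u_t)}\ge3\norm{F_tz_t}$. By \eqref{eq:err},
\begin{equation}\label{eq:excite}
\rho_{t+1}\ge\norm{F_tx_{t+1}}\ge\norm{F_tz_t}\ge\norm{F_t}
=\max_{E\in\cE_{t+1}}\norm E .
\end{equation}

Suppose this rule is used for all $t<T$. The resulting states are those that
$K$ alone would produce under
\[
A'=A+3\sum_{s<T}E_s,\qquad w'_t=w_t+3b_t-3\sum_{t<s<T}E_sx_t .
\]
Here $A'\in\Lambda\Delta\cB$ and $\norm{w'_t}\le\Lambda$. Hence
$\norm{x_t}\le\Gamma$ for $t\le T$.

\paragraph{The uncertainty becomes small.} Volumes in the $m$-dimensional space
$\cS$ satisfy
\begin{equation}\label{eq:vol}
\rho_t\vol(\cE_{t+1})\le m\vol(\cE_t).
\end{equation}
To see this, let $\rho_t>0$. Some coordinate of $Ex_t$ is a linear functional
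$f(E)$ with range $[-\rho_t,\rho_t]$ on $\cE_t$, and $\abs f\le1$ on
$\cE_{t+1}$. Let $S(h)$ be the measure of the section $\cE_t\cap\{f=h\}$,
normalized so that $\int S=\vol(\cE_t)$. By the Brunn--Minkowski inequality and
symmetry, $S$ is largest at $0$, so $\vol(\cE_{t+1})\le2S(0)$. Two cones over
the central section give $\vol(\cE_t)\ge2\rho_tS(0)/m$. This proves
\eqref{eq:vol}.

We have $\cE_1=\Delta\cB$. Since $\Gamma=O(\Delta^q)$, we also have
$\cE_{T+1}\supseteq c\Delta^{-q}\cB$ for a constant $c>0$. Multiplying
\eqref{eq:vol} over $t=1,\dots,T$ gives
$\prod_{t=1}^T\rho_t=O(\Delta^{m(q+1)})$. By the choice of $T$, some
$\tau\in\{1,\dots,T\}$ therefore satisfies
\[
\rho_\tau\le R:=C\Delta^{1/(q+1)},
\]
where $C\ge1$ depends only on $\cB$. The controller ends the first phase at the
first such $\tau$. By causality, $\norm{x_t}\le\Gamma$ still holds for
$t\le\tau$.

\paragraph{Second phase: probing and commitment.} By \eqref{eq:err} and
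\eqref{eq:excite}, the matrix $\tilde A=A-\hat A_\tau\in\cS$ satisfies
$\norm{\tilde A}\le2R$ and $\norm{\tilde Ax_\tau+w_\tau}\le3R$. From time
$\tau$ on, cancel $\hat A_\tau$ by feedback. The sequence
$0,x_{\tau+1},x_{\tau+2},\dots$ is then a trajectory of \eqref{eq:sys} from
rest, with matrix $\tilde A$ and disturbance bound $3R$. Apply the rescaled
probing controller with $a=2R$. By Proposition~\ref{prop:ub}, all later states
are bounded by
\[
12R(8\kappa R)^q=O(R^{q+1})=O(\Delta).
\]
Since $\alpha\ge1$, the overall peak is $O(\Delta^\alpha)$. The controller
commits by time $T+q+1$.\qed

\begin{proposition}[A fractional exponent]\label{prop:frac}
The directed network on four nodes with links $1\to2$, $2\to4$ and $3\to4$ has
$q=2$ and $\gs(\Delta)=\Theta(\Delta^{3/2})$.
\end{proposition}

\begin{proof}
Row $4$ needs two products, and the vectors $\e_1+\e_2$ and $\e_3$ suffice. So
$q=2$.

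\emph{Upper bound.} Play $u_0(2)=\sqrt\Delta+1$. For $t\ge2$ play
$u_t(4)=-\hat a\,x_t(2)$, where $\hat a=x_2(4)/x_1(2)$. All other inputs are
zero. Nodes $1$ and $3$ stay within $1$. Node $2$ satisfies
$\sqrt\Delta\le x_1(2)\le\sqrt\Delta+2$ and afterwards stays within $\Delta+1$.
Hence $\abs{x_2(4)}\le\Delta(\sqrt\Delta+3)+1$ and
$\abs{\hat a-A_{42}}\le(\Delta+1)/\sqrt\Delta$. For $t\ge3$ it follows that
$\abs{x_t(4)}\le(\Delta+1)^2/\sqrt\Delta+\Delta+1$.

\emph{Lower bound.} Choose $w_0$ so that $\abs{x_1(1)}\ge1$ and
$\abs{x_1(3)}\ge1$, and let all later disturbances vanish. Put
$y=(y_1,y_2)=(x_1(2),x_1(3))$. If $\norm y\ge\sqrt\Delta$, an aligned choice of
row $4$ gives $\abs{x_2(4)}\ge\Delta^{3/2}$. Otherwise take
$(A_{42},A_{43})=\sigma\Delta\,(y_2,-y_1)/\norm y$ with $\sigma=\pm1$. This row
annihilates $x_1$, so $x_2$ does not depend on $\sigma$. One of the choices
$A_{21}=\pm\Delta$ gives $\abs{y_2x_2(2)-y_1x_2(3)}\ge\Delta$. Aligning
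$\sigma$ with $u_2(4)$ then gives
$\abs{x_3(4)}\ge\Delta^2/\norm y>\Delta^{3/2}$.
\end{proof}

\end{document}
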